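# Generalized Likelihood Ratio Statistics and the Limits of the Wilks Phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Zhang and Zhang (2001) showed that the local linear generalized likelihood ratio statistic in a varying coefficient model has a null distribution that is asymptotically free of the design, when the index variable is scalar and the design is Lipschitz. We determine how far this extends for homoscedastic errors and an index of dimension $q$. Suppose the covariates are bounded and the local information matrix is bounded and uniformly nonsingular on a regular compact support. With three error moments, negligible smoothing bias and $nh^{3q/2}\to\infty$, the Wilks phenomenon holds over designs of Hölder smoothness $\beta$ if and only if $q\le3$ and $\beta>q/4$. In the remaining cases, no design-free critical value is asymptotically correct for any bandwidth $h\to0$ with $nh^q/\log n\to\infty$. For $q\ge4$ this failure occurs even for analytic designs. We then show that dividing each residual sum of squares by its degrees of freedom restores the phenomenon in every dimension, provided the bias is negligible and $nh^q\to\infty$. This requires four error moments, two covariate moments and local information that is nonsingular almost everywhere on a compact support. The design may be discontinuous or unbounded and may have singular components.

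*Key words and phrases.* Asymptotic null distribution, degrees of freedom, local linear fit, varying coefficient model, Wilks phenomenon.

## 1. Introduction

**1.1. Background.** Likelihood ratio tests are easy to use because their critical values can be found without knowing the nuisance parameters. Fan, Zhang and Zhang (2001), henceforth FZZ, carried this property over to nonparametric hypotheses and called it the Wilks phenomenon. Their central results, Theorems 5 and 6, concern the model
$$Y=A(U)^\tau X+\varepsilon,\qquad U\in\mathbb R^q,\quad X\in\mathbb R^p. \tag{1.1}$$
A generalized likelihood ratio (GLR) statistic $\lambda_n$ is formed from local linear fits with bandwidth $h$. After rescaling, it is approximately $\chi^2$, with degrees of freedom that involve neither the nuisance coefficients nor the distribution of $(U,X)$ on its support. We call the latter distribution the design.

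FZZ take $q=1$ and assume that the local information matrix $\Gamma(u)=E(XX^\tau|U=u)f(u)$ is Lipschitz, where $f$ is the density of $U$. They suggest that a multivariate index can be treated in the same way. This raises two questions. For which dimensions and designs is the phenomenon true? Where it fails, can it be recovered?

**1.2. The effect of the design.** The null mean of $\lambda_n$ has order $h^{-q}$ and its standard deviation has order $h^{-q/2}$. The mean must therefore be free of the design up to a relative error $o(h^{q/2})$. We show that the term linear in the local oscillation of $\Gamma$ cancels, apart from a boundary contribution, while the quadratic term survives. For a design of smoothness $\beta\le1$, the quadratic term has relative order $h^{2\beta}$, and further smoothness does not reduce it.

The critical smoothness is thus $q/4$ and the critical dimension is four. Theorem 1 proves the Wilks phenomenon on one side of this boundary. Theorem 3 disproves it on the boundary and beyond.

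**1.3. An adjusted statistic.** The obstruction lies entirely in the centering. Theorem 4 shows that a degrees-of-freedom adjustment gives a normal limit with the closed-form variance of FZZ, in every dimension and without any smoothness of the design. Table 1 compares the main requirements. All three results assume homoscedastic errors, a bounded index, nonsingular local information and negligible bias. The full conditions appear in Section 2.

TABLE 1. *Conditions for a design-free null limit*

| | FZZ | Theorem 1 | Theorem 4 |
|---|---|---|---|
| Statistic | $\lambda_n$ | $\lambda_n$ | adjusted |
| Dimension | $q=1$ | $q\le3$ (sharp) | any |
| Smoothness of $\Gamma$ | Lipschitz | $\beta>q/4$ (sharp) | none |
| Covariates $X$ | bounded, or exponential tails | bounded | two moments |
| Error moments | 4 | 3 | 4 |
| Bandwidth | $nh^{3/2}\to\infty$ | $nh^{3q/2}\to\infty$ | $nh^q\to\infty$ |

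**1.4. Related literature.** Fan and Jiang (2007) survey GLR tests. The closest result to Theorem 1 is that of Hong and Lee (2013), who treat Nadaraya–Watson fits and parametric null hypotheses for mixing time series. They assume $q<4$, a twice differentiable density, more than eight moments and $h\propto n^{-a}$ with $a<1/(2q)$. They adopt $q<4$ for simplicity and remark that higher dimensions could be allowed by modifying the constants. A similar restriction accompanies the closed-form centering in Tripathi and Kitamura (2003). Theorem 3 shows that, for local linear fits, no modification free of the design can work.

Failures of the Wilks phenomenon are known under heteroscedasticity (FZZ, Theorem 9), under nonstationarity and dependence [Zhou (2014)], and in parametric problems of growing dimension [He, Meng, Zeng and Xu (2021)]. The failure found here occurs with independent normal errors and fixed $p$ and $q$.

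Calibration by traces of smoother matrices is an old device; see Cleveland and Devlin (1988), Hastie and Tibshirani (1990) and Zhang (2003). Our contribution in Theorem 4 is its range of validity. Kankanala and Zinde-Walsh (2024) obtain normal limits under classes of singular designs for a kernel $U$-statistic, which is normalized by a design-dependent variance. Our covering and differentiation arguments are adapted from the theory of universal consistency [Stone (1977), Devroye and Wagner (1980), Devroye (1981)].

**1.5. Outline of the paper.** Section 2 gives the null distribution of $\lambda_n$ and the boundary of the Wilks phenomenon. Section 3 treats the adjusted statistic. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

## 2. Generalized likelihood ratio tests in varying coefficient models

Let $(U_i,X_i,Y_i)$, $i\le n$, be a random sample from (1.1), with $E(\varepsilon|U,X)=0$ and $E(\varepsilon^2|U,X)=\sigma^2>0$. We say that the errors have $s$ moments if $E(|\varepsilon|^s|U,X)$ is bounded. Split $X$ into $X^{(1)},X^{(2)}$ and $A$ into $A_1,A_2$, of dimensions $p_1\ge1$ and $p_2=p-p_1\ge0$. Consider
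$$H_0:\ A_1=A_{10}\qquad\longleftrightarrow\qquad H_1:\ A_1\ne A_{10},$$
with $A_2$ unknown. The cases $p_2=0$ and $p_2>0$ correspond to Theorems 5 and 6 of FZZ. When $p_2=0$, all quantities built from $X^{(2)}$ are zero.

Put $t_{ij}=(U_j-U_i)/h$ and $K_{ij}=K(t_{ij})$. The local linear fit at $U_i$ minimizes $\sum_jK_{ij}\{Y_j-P(U_j)^\tau X_j\}^2$ over affine maps $P$. The fitted value $P(U_i)^\tau X_i$ is unique when $K(0)>0$. Write the vector of fitted values as $S_1\mathbf Y$, and let $S_0$ be the corresponding matrix based on $X^{(2)}$ alone. With $Y_i^0=Y_i-A_{10}(U_i)^\tau X_i^{(1)}$, set
$$\mathrm{RSS}_0=|(I-S_0)\mathbf Y^0|^2,\qquad \mathrm{RSS}_1=|(I-S_1)\mathbf Y|^2,\qquad \lambda_n=\frac n2\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1}.$$

**2.1. Asymptotic null distribution.** We use two sets of conditions.

CONDITION (A).

(A1) $K$ is an even probability density on $\mathbb R^q$, continuous almost everywhere and at $0$, with $K\le K(0)$. Also, $K(t)\le\bar K(|t|)$ for a bounded nonincreasing $\bar K$ with $\int|t|^4\bar K(|t|)\,dt<\infty$.

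(A2) Either $A$ is affine, or $A$ has a Lipschitz gradient on $\mathbb R^q$ and $nh^{4+q/2}\to0$.

(A3) $U$ takes values in a compact set $\Omega$ of volume $|\Omega|>0$, and $E|X|^2<\infty$. The density $\Gamma$ of the absolutely continuous part of the measure $E[XX^\tau1\{U\in\cdot\}]$ is positive definite almost everywhere on $\Omega$.

CONDITION (B).

(B1) For some $c,C>0$, every ball of radius $r\le1$ centered in $\Omega$ meets $\Omega$ in volume at least $cr^q$, and $|\{u\in\Omega:\operatorname{dist}(u,\Omega^c)\le r\}|\le Cr$ for all $r>0$.

(B2) $X$ is bounded, $U$ has a density, and the eigenvalues of $\Gamma$ are bounded away from $0$ and $\infty$ on $\Omega$.

All five kernels in Table 2 of FZZ satisfy (A1). For $q=1$, (A2) is their requirement that $A$ be linear or $nh^{9/2}\to0$. Finite unions of convex bodies satisfy (B1).

With $c_K=K(0)-\frac12\|K\|_2^2$, the constants of FZZ in dimension $q$ read
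$$\mu_n=\frac{p_1|\Omega|c_K}{h^q},\qquad \sigma_n^2=\frac{2p_1|\Omega|}{h^q}\big\|K-\tfrac12K*K\big\|_2^2,\qquad r_K=\frac{2\mu_n}{\sigma_n^2}.$$

We need a finer centering. Let $\psi(t)=(1,t^\tau)^\tau$ and $\Omega_u=\{t:u+ht\in\Omega\}$. For a function $V$ with values in the symmetric $p\times p$ matrices, let $\mathcal G_u(V)=(G_1,G_2)$, where
$$G_k=\int_{\Omega_u}K^k(t)\,\psi(t)\psi(t)^\tau\otimes V(t)\,dt.$$
Let $F(G_1,G_2)$ be the leading $p\times p$ block of $2K(0)G_1^{-1}-G_1^{-1}G_2G_1^{-1}$. Define
$$d_h(\Gamma)=h^{-q}\int_\Omega\operatorname{tr}\big[\Gamma(u)\,F\{\mathcal G_u(\Gamma(u+h\,\cdot))\}\big]\,du,$$
$$\mu_n(\Gamma)=\tfrac12\{d_h(\Gamma)-d_h(\Gamma_{22})\},\qquad \mu_n^*=\mu_n(I),$$
where $\Gamma_{22}$ is the block belonging to $X^{(2)}$. The number $\mu_n^*$ depends only on $p_1,K,h$ and $\Omega$. Finally, let
$$\omega^2(r)=\sup_{|z|\le r}\int_{\Omega\cap(\Omega-z)}\|\Gamma(u+z)-\Gamma(u)\|^2\,du.$$
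As in FZZ, $Z_n\overset a\sim\chi^2_{b_n}$ means that $(Z_n-b_n)/\sqrt{2b_n}$ is asymptotically standard normal.

**THEOREM 1.** *Suppose Conditions (A) and (B) hold and the errors have three moments. Under $H_0$, as $h\to0$ and $nh^{3q/2}\to\infty$,*
$$\sigma_n^{-1}\{\lambda_n-\mu_n(\Gamma)\}\xrightarrow{\mathscr L}N(0,1).$$
*Suppose in addition that either*

(i) *$q\le2$ and $\omega(r)=o(r^{q/4})$ as $r\to0$, or*

(ii) *$q\le3$ and $\Gamma$ is Hölder continuous of order $\beta\in(q/4,1]$.*

*Then $\mu_n(\Gamma)=\mu_n^*+o(\sigma_n)$, and $r_K\lambda_n\overset a\sim\chi^2_{r_K\mu_n^*}$.*

REMARK 2.1. We show in Section 5 that $\mu_n^*=\mu_n+O(h^{1-q})$. For $q=1$ the conclusion is therefore exactly that of FZZ. On an interval, (i) allows any $\Gamma$ of bounded variation, since then $\omega^2(r)=O(r)$.

REMARK 2.2. For $q=2,3$ the boundary correction in $\mu_n^*$ cannot in general be dropped. Take $\Omega$ to be a cube and $K$ uniform on $[-1,1]^q$. Then $G_2=K(0)G_1$, so that $F\{\mathcal G_u(1)\}\ge2c_K/\int_{\Omega_u}K$ in the scalar case. Within distance $h/2$ of the boundary the denominator is at most $3/4$. Hence $\mu_n^*-\mu_n\ge ch^{1-q}$, which is not $o(\sigma_n)$.

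**2.2. Critical dimension and critical smoothness.** The leading effect of a smooth design can be computed. Write $\partial_t=\sum_kt_k\,\partial/\partial u_k$ and
$$J(t)=\{K(0)-\|K\|_2^2+\tfrac12K(t)\}K(t),\qquad \mathcal I(\Gamma)=\int_\Omega\!\int J(t)\operatorname{tr}\big[\{\Gamma(u)^{-1}\partial_t\Gamma(u)\}^2\big]\,dt\,du.$$
By (A1), $J\ge K^2/2$.

**THEOREM 2.** *Suppose (A1), (A3) and Condition (B) hold. Suppose $\Gamma$ has a continuously differentiable extension to $\mathbb R^q$, and the gradients of $\det\Gamma$ and $\det\Gamma_{22}$ vanish on $\partial\Omega$. Then, as $h\to0$,*
$$\mu_n(\Gamma)=\mu_n^*+\tfrac12h^{2-q}\{\mathcal I(\Gamma)-\mathcal I(\Gamma_{22})+o(1)\}.$$

REMARK 2.3. Consider ordinary nonparametric regression, where $X\equiv1$ and $\Gamma=f$. Then $\mathcal I(f)>0$ unless $\nabla f\equiv0$. An admissible example on the unit cube is $f(u)\propto\exp\{\prod_k\sin^2(\pi u_k)\}$. Let $z_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. Under the conditions of the first part of Theorem 1 and of Theorem 2, the test that rejects when $\lambda_n>\mu_n^*+z_\alpha\sigma_n$ has limiting size
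$$P\Big\{N(0,1)>z_\alpha-\frac{\mathcal I(f)}{\sqrt{2|\Omega|}\,\|2K-K*K\|_2}\Big\}\qquad\text{when }q=4.$$
When $q\ge5$ and $\mathcal I(f)>0$, its limiting size is one.

One might hope to avoid the problem by another critical value or a smaller bandwidth. The next theorem excludes both.

**THEOREM 3.** *Let $K$ satisfy (A1) and let the compact set $\Omega$ satisfy (B1). Let $A=0$, $A_{10}=0$, and let the errors be $N(0,1)$, independent of the design. Fix $\alpha\in(0,1)$ and any bandwidth sequence with $h\to0$ and $nh^q/\log n\to\infty$. There are three designs on $\Omega$, satisfying (B2) and not depending on $n$, such that no nonrandom sequence $c_n$ has*
$$P(\lambda_n>c_n)\to\alpha$$
*under all three. Their matrices $\Gamma$ are analytic if $q\ge4$, and Hölder continuous of order $q/4$ if $q\le3$.*

Together, Theorems 1 and 3 characterize the phenomenon in the setting of Theorem 1. It holds over the designs of Hölder order $\beta\in(0,1]$ if and only if $q\le3$ and $\beta>q/4$. They also show that $o(r^{q/4})$ in (i) cannot be weakened to $O(r^{q/4})$.

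## 3. An adjusted likelihood ratio

Let $n_k=\operatorname{tr}\{(I-S_k)^\tau(I-S_k)\}$ be the residual degrees of freedom, and define
$$\tilde\lambda_n=\frac n2\log\frac{\mathrm{RSS}_0/n_0}{\mathrm{RSS}_1/n_1}.$$

**THEOREM 4.** *Suppose Condition (A) holds and the errors have four moments. Under $H_0$, for every $q\ge1$, as $h\to0$ and $nh^q\to\infty$,*
$$\sigma_n^{-1}\tilde\lambda_n\xrightarrow{\mathscr L}N(0,1).$$
*Equivalently, $r_K(\tilde\lambda_n+\mu_n)\overset a\sim\chi^2_{r_K\mu_n}$.*

REMARK 3.1. Condition (B) is not used. The density of $U$ may be nowhere continuous, unbounded, and not bounded away from zero. Atoms and singular continuous components may be present, and $\partial\Omega$ may have positive volume. None of these features affects the limit.

REMARK 3.2. The difference $\lambda_n-\tilde\lambda_n$ does not involve the responses. Given the covariates, the two statistics therefore generate the same family of tests and have the same power at equal size.

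## 4. Discussion

**4.1. Scope.** We have kept $p$ and $q$ fixed and used nonnegative kernels that are largest at the origin. We have not revisited the expansion of FZZ with a nonnegligible bias term. Condition (A2) forces $A$ to be affine when $q\ge4$ in Theorem 1 and when $q\ge8$ in Theorem 4. Subtracting $A_{10}(U)^\tau X^{(1)}$ from the responses beforehand confines this restriction to $A_2$, and removes it for simple hypotheses. We have not decided whether the unadjusted statistic retains the Wilks property for smooth designs when $q\le3$ and $nh^{3q/2}$ stays bounded.

**4.2. Conclusions.** The null distribution of a GLR statistic is often simulated under convenient values of the nuisance parameters. By Theorem 3, the design cannot safely be treated in this way when it is rough or when $q\ge4$. By Theorem 4, two traces carry all the information about the design that is needed for calibration.

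## 5. Proofs

Theorem 4 is proved first, since its lemmas are used for the other results. Below, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $c,C$ are positive constants not depending on $n$. Put
$$N=nh^q,\qquad w(t)=K(t)(1+|t|^2),\qquad L=2K-K*K,$$
$$M_k=S_k+S_k^\tau-S_k^\tau S_k,\qquad T_k=\operatorname{tr}M_k=n-n_k,\qquad M=M_1-M_0,$$
$$\hat\mu_n=\lambda_n-\tilde\lambda_n=\frac n2\log\frac{n-T_0}{n-T_1}.$$
By (A1), $K(t)\le C(1+|t|)^{-q-4}$, and $K\ge\kappa>0$ on some ball $\{|t|\le r_0\}$. A *cell* $\Delta$ is a translate of $h[0,1)^q$, and $\Pi_\Delta$ is the coordinate projection onto $\{i:U_i\in\Delta\}$. We begin with an elementary covering bound.

**LEMMA 5.1.** *Let $S$ be $S_0$ or $S_1$. Under (A1), for all covariate values and all cells $\Delta,\Delta'$,*
$$\|S\|\le C,\qquad 0\le\sum_{U_i\in\Delta}S_{ii}\le C,\qquad \|\Pi_\Delta S\Pi_{\Delta'}\|_F^2\le C\{1+\operatorname{dist}(\Delta,\Delta')/h\}^{-q-4}.$$
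*If $m_j=A(U_j)^\tau X_j$ and $\nabla A$ has Lipschitz constant $c_A$, then $|(I-S_1)m|^2\le Cc_A^2h^4\sum_j|X_j|^2$. The same holds for $S_0$, $A_2$ and $X^{(2)}$.*

PROOF. Take $S=S_1$. Let $z_j=\psi(U_j)\otimes X_j$, $H_i=\sum_jK_{ij}z_jz_j^\tau$ and $l_i=z_i^\tau H_i^+z_i$, where $+$ denotes the Moore–Penrose inverse. Then $S_{ij}=K_{ij}z_i^\tau H_i^+z_j$ and $\sum_jK_{ij}(z_i^\tau H_i^+z_j)^2=l_i$. Hence, for any numbers $v_j$,
$$\Big(\sum_jS_{ij}v_j\Big)^2\le l_i\sum_jK_{ij}v_j^2,\qquad \sum_{U_j\in\Delta'}S_{ij}^2\le l_i\max_{U_j\in\Delta'}K_{ij}. \tag{5.1}$$

Consider the observations in a set of diameter at most $r_0h$, and let $H$ be the sum of their $z_jz_j^\tau$. For each of them, $H_i\succeq\kappa H$ and $z_i\in\operatorname{range}(H)$. Thus
$$l_i=\sup_b(2b^\tau z_i-b^\tau H_ib)\le\kappa^{-1}z_i^\tau H^+z_i,$$
and these $l_i$ sum to at most $p(q+1)/\kappa$. It follows that $\sum_{U_i\in\Delta}l_i\le C$ for every cell. This gives the second and third bounds.

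Summing over a grid of cells and using $\bar K$, we get $\sum_il_iK_{ij}(1+|t_{ij}|^4)\le C$ for every $j$. With (5.1), this gives $\|S\|\le C$. Finally, $S$ reproduces affine coefficients. The last claim therefore follows from (5.1) with $v_j$ the remainder of the linear expansion of $A$ at $U_i$, for which $|v_j|\le c_Ah^2|t_{ij}|^2|X_j|$. □

Since $\Omega$ is bounded, Lemma 5.1 yields
$$\|M_k\|\le C,\qquad \|M\Pi_\Delta\|_F\le C,\qquad \|S_k\|_F^2+|T_k|\le Ch^{-q}. \tag{5.2}$$

**LEMMA 5.2.** *Under (A1) and (A3), as $h\to0$ and $N\to\infty$, we have $h^q\|M\|_F^2\to p_1|\Omega|\|L\|_2^2$ and $h^q\sum_iM_{ii}^2\to0$ in probability.*

PROOF. Let $\Delta_u=u+h[0,1)^q$. The two quantities are the integrals over $u$ of $\|M\Pi_{\Delta_u}\|_F^2$ and $\sum_{U_i\in\Delta_u}M_{ii}^2$. These integrands are bounded, by (5.2), and vanish when $\operatorname{dist}(u,\Omega)>\sqrt q\,h$. By dominated convergence, it suffices to show that they tend in probability to $p_1\|L\|_2^2$ and $0$ for almost every $u\in\Omega$.

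*Step 1: a local law of large numbers.* Let $\gamma_k$ be the density of the absolutely continuous part of $E[|X|^21\{|X|>k,U\in\cdot\}]$, for $k=1,2,\dots$. Then $\gamma_k\downarrow0$ almost everywhere. Fix $u$ at which this holds, $\Gamma(u)$ is positive definite, and Lebesgue's differentiation theorem applies to these measures and to the measure in (A3).

Choose a block upper triangular $\Theta$ with $\Theta\Gamma(u)\Theta^\tau=I$. Replacing $X_i$ by $x_i=N^{-1/2}\Theta X_i$ changes neither smoother. Put $t_i=(U_i-u)/h$, and let $\hat\nu$ be the matrix measure with mass $x_ix_i^\tau$ at $t_i$.

For a bounded box $\Xi$, we have $E\hat\nu(\Xi)\to|\Xi|I$. The terms with $|X_i|\le k$ contribute variance $O(k^2/N)$. The others have expected trace at most $C\gamma_k(u)+o(1)$. Hence $\hat\nu(\Xi)\to|\Xi|I$ in probability. Also, $E\operatorname{tr}\hat\nu\{|t|\le r\}\le Cr^q$ for all $r$ and $n$. With $\varrho(t)=(1+|t|)^{-q-2}$, it follows that $\varrho\hat\nu\to\varrho(t)I\,dt$ weakly, in probability. Passing to subsequences, we may assume that this convergence is almost sure.

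*Step 2: the limit on bounded sets.* Let $s_n\to s$. The functions $K(t-s_n)\psi(t-s_n)\psi(t-s_n)^\tau/\varrho(t)$ are uniformly bounded and converge continuously at almost every $t$. The extended continuous mapping theorem then gives
$$\int K(t-s)\psi(t-s)\psi(t-s)^\tau\otimes\hat\nu(dt)\to\int K\psi\psi^\tau dt\otimes I,$$
locally uniformly in $s$. The limit is invertible and block diagonal, with leading block $I$. For fixed $R$, uniformly over $|t_i|,|t_j|\le R$, we therefore have
$$(S_1)_{ij}=K(t_j-t_i)x_i^\tau x_j+o(1)|x_i||x_j|,$$
and likewise for $S_0$ with $x_i^{(2)\tau}x_j^{(2)}$.

Let $P_R$ project onto $\{i:|t_i|\le R\}$. Define $M^R$ as $M$, but with $S_k^R=P_RS_kP_R$ in place of $S_k$. Applying the same convergence to the sums in $S_k^{R\tau}S_k^R$ gives, for $|t_i|,|t_j|\le R$,
$$M^R_{ij}=L_R(t_i,t_j)\,x_i^{(1)\tau}x_j^{(1)}+o(1)|x_i||x_j|,$$
where $L_R(s,t)=2K(s-t)-\int_{|v|\le R}K(v-s)K(v-t)\,dv$.

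Over $|t_i|\le R$ we have $\sum|x_i|^2=O(1)$. Also $\max|x_i|\to0$ there, because the limit measure has no atoms. Writing $\Pi=\Pi_{\Delta_u}$, we obtain for $R>\sqrt q$
$$\|M^R\Pi\|_F^2\to p_1\int_{[0,1)^q}\int_{|s|\le R}L_R^2(s,t)\,ds\,dt,\qquad \sum_{U_i\in\Delta_u}(M_{ii}^R)^2\to0.$$
The first limit tends to $p_1\|L\|_2^2$ as $R\to\infty$.

*Step 3: removing the truncation.* Let $S$ be either smoother, and let $r$ be large with $R\ge2r$. The cell bound of Lemma 5.1 gives
$$\|(S-S^R)P_r\|_F^2+\|(S-S^R)^\tau P_r\|_F^2\le Cr^qR^{-4},\qquad \|(I-P_r)S^R\Pi\|_F^2\le Cr^{-4}.$$
Now use $S^\tau S-S^{R\tau}S^R=S^\tau(S-S^R)+(S-S^R)^\tau S^R$ and $\|S\|\le C$. This gives
$$\|(M-M^R)\Pi\|_F\le C(r^{q/2}R^{-2}+r^{-2})$$
for all $n$. Let $n$, $R$ and $r$ tend to infinity in that order. □

We use two published results in the next lemma. The first is a consequence of Theorem 5.2 of de Jong (1987). Suppose that, for each $n$, the coordinates of $\varepsilon$ are independent and standardized, and that their squares form a uniformly integrable array. If $B$ is symmetric with zero diagonal and $\|B\|/\|B\|_F\to0$, then $\varepsilon^\tau B\varepsilon/(\sqrt2\|B\|_F)$ is asymptotically $N(0,1)$. The second is the inequality of von Bahr and Esseen (1965): $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$ for independent centered $\xi_i$ and $1\le r\le2$.

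**LEMMA 5.3.** *Suppose Condition (A) holds, $h\to0$ and $N\to\infty$. Suppose the errors have $s$ moments, where $s=3$ or $4$, and*
$$\sum_i|M_{ii}|^{s/2}+nN^{-s/2}=o_p(\sigma_n^{s/2}). \tag{5.3}$$
*Then $\tilde\lambda_n/\sigma_n\xrightarrow{\mathscr L}N(0,1)$ under $H_0$.*

PROOF. Take $\sigma=1$, let $\varepsilon$ denote the vector of errors, and set
$$B=\frac n{n_0}(I-M_0)-\frac n{n_1}(I-M_1).$$
Then $\operatorname{tr}B=0$. By (5.2), $n_k/n=1+O(1/N)$ and $\|B-M\|\le C/N$. In particular, $\|B-M\|_F\le C\sqrt n/N=o(\sigma_n)$. Lemma 5.2 and (5.3) give
$$\|B\|\le C,\qquad \|B\|_F^2=2\sigma_n^2\{1+o_p(1)\},\qquad \sum_i|B_{ii}|^{s/2}=o_p(\sigma_n^{s/2}).$$
The last relation also implies $\sum_iB_{ii}^2=o_p(\sigma_n^2)$.

Condition on the covariates. The diagonal part of $\varepsilon^\tau B\varepsilon$ equals $\sum_iB_{ii}(\varepsilon_i^2-1)$, which is $o_p(\sigma_n)$ by the von Bahr–Esseen inequality. De Jong's theorem applies to the off-diagonal part, along subsequences on which the above relations hold almost surely. Thus $\varepsilon^\tau B\varepsilon/(2\sigma_n)\xrightarrow{\mathscr L}N(0,1)$.

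The residual vectors are $(I-S_k)\varepsilon+b_k$, where $|b_k|^2=o_p(\sigma_n)$ by Lemma 5.1 and (A2). The cross term in $\mathrm{RSS}_k$ has conditional mean zero and standard deviation at most $C|b_k|$. Hence
$$n(\mathrm{RSS}_0/n_0-\mathrm{RSS}_1/n_1)=\varepsilon^\tau B\varepsilon+o_p(\sigma_n).$$
Moreover, $E|S_1\varepsilon|^2\le Ch^{-q}=o(n)$, so $\mathrm{RSS}_1/n_1\to1$ in probability. Since $\sigma_n=o(n)$, expanding the logarithm completes the proof. □

**PROOF OF THEOREM 4.** For $s=4$, (5.3) follows from Lemma 5.2 and $n/N^2=h^{-q}/N$. Apply Lemma 5.3. □

The next two lemmas describe $T_0$ and $T_1$ under Condition (B). Let $\zeta_{ij}$ be the pair of matrices $K_{ij}^k\,\psi(t_{ij})\psi(t_{ij})^\tau\otimes X_jX_j^\tau$, $k=1,2$. Put
$$\hat{\mathcal G}_i=N^{-1}\sum_j\zeta_{ij},\qquad \bar{\mathcal G}(u)=\mathcal G_u(\Gamma(u+h\,\cdot)).$$
Whenever the first components of the $\hat{\mathcal G}_i$ are invertible,
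$$T_1=\sum_i\Big\{2(S_1)_{ii}-\sum_j(S_1)_{ij}^2\Big\}=N^{-1}\sum_iX_i^\tau F(\hat{\mathcal G}_i)X_i. \tag{5.4}$$

**LEMMA 5.4.** *Suppose (A1), (A3) and Condition (B) hold, $h\to0$ and $N/\log n\to\infty$. Then*
$$\max_i\|\hat{\mathcal G}_i-\bar{\mathcal G}(U_i)\|=o_p(1),\qquad \max_i|M_{ii}|=O_p(1/N).$$
*There are nonrandom $\bar T_k$ with $T_k=\bar T_k+o_p(\sigma_n)$ and*
$$\bar T_1=d_h(\Gamma)+O(h^{-q}/N),\qquad \bar T_0=d_h(\Gamma_{22})+O(h^{-q}/N).$$

PROOF. We treat $S_1$; the argument for $S_0$ is the same. By (B1), $\Omega_u\cap\{|t|\le r_0\}$ has volume bounded below. An affine function with a unit coefficient vector is smaller than $\epsilon$ in modulus only on a part of this ball of volume $O(\epsilon)$. Hence $\int_{\Omega_u}K\psi\psi^\tau\succeq cI$. By (B2), all $\bar{\mathcal G}(u)$ then lie in a fixed compact convex set of pairs with positive definite first component. Let $\tilde F$ be a smooth, compactly supported function equal to $F$ near this set.

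Given $(U_i,X_i)$, the $\zeta_{ij}$ with $j\ne i$ are independent and bounded, with mean $h^q\bar{\mathcal G}(U_i)$ and second moment $O(h^q)$. Thus $\hat{\mathcal G}_i-\bar{\mathcal G}(U_i)$ has conditional mean $O(1/N)$ and conditional second moment $O(1/N)$. Bernstein's inequality and a union bound give the first assertion.

Consequently, with probability tending to one, $|(S_1)_{ji}|\le CN^{-1}K_{ij}(1+|t_{ij}|)|X_j|$ for all $i,j$. On this event,
$$\sum_j(S_1)_{ji}^2\le CN^{-2}\sum_jw(t_{ij})|X_j|^2\le C/N,$$
which proves the second assertion.

With probability tending to one, $T_1$ also equals $\tilde T=N^{-1}\sum_iX_i^\tau\tilde F(\hat{\mathcal G}_i)X_i$. A second-order Taylor expansion about $\bar{\mathcal G}(U_i)$ gives $\bar T_1:=E\tilde T=d_h(\Gamma)+O(h^{-q}/N)$.

Replacing observation $j$ by an independent copy changes $\tilde T$ by at most
$$CN^{-1}+CN^{-2}\sum_{i\ne j}|X_i|^2\{w(t_{ij})+w(t_{ij}')\},$$
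where the prime refers to the copy. This has second moment $O(N^{-2})$. By the Efron–Stein (1981) inequality, the variance is at most half the sum of these mean squared changes. Hence $\operatorname{var}(\tilde T)\le Cn/N^2=o(\sigma_n^2)$. □

Let $\mathcal G(V)$ be defined as $\mathcal G_u(V)$, with $\mathbb R^q$ in place of $\Omega_u$. Let $\dot F$ and $\ddot F$ be the first two derivatives of $\operatorname{tr}F$ at $\mathcal G(I)$. Then
$$Q(\Lambda)=\tfrac12\dot F[\mathcal G(\Lambda^2)]+\tfrac12\ddot F[\mathcal G(\Lambda),\mathcal G(\Lambda)]$$
is a bounded quadratic form on the symmetric matrix functions in $L^2(w)$.

Put $\eta(u)=\int_{t\notin\Omega_u}w(t)\,dt$. By (B1),
$$\|\mathcal G_u(I)-\mathcal G(I)\|\le C\eta(u),\qquad \int_\Omega\eta(u)\,du\le Ch\int|t|w(t)\,dt\le Ch. \tag{5.5}$$
Since $F\{\mathcal G(I)\}=2c_KI$, this proves that $\mu_n^*=\mu_n+O(h^{1-q})$.

Finally, define
$$\Lambda_u(t)=\log\{\Gamma(u)^{-1/2}\Gamma(u+ht)\Gamma(u)^{-1/2}\},\qquad t\in\Omega_u,$$
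and set $\Lambda_u(t)=0$ otherwise. Under (B2), $\Lambda_u$ is uniformly bounded, and $\|\Lambda_u(t)\|\le C\|\Gamma(u+ht)-\Gamma(u)\|$ on $\Omega_u$.

**LEMMA 5.5.** *Suppose (A1), (A3) and Condition (B) hold.*

(a) *If $D(t)$ is symmetric and linear in $t$, then $Q(D)=\int J(t)\operatorname{tr}D(t)^2\,dt$.*

(b) *As $h\to0$,*
$$h^q\{d_h(\Gamma)-d_h(I)\}=\int_\Omega Q(\Lambda_u)\,du+O\Big(\int_\Omega\!\int w\big\{\|\Lambda_u\|^3+\eta(u)\|\Lambda_u\|^2+\eta(u)|\operatorname{tr}\Lambda_u|\big\}\,dt\,du\Big).$$

PROOF. (a) $Q(D)$ is the coefficient of $\epsilon^2$ in $\operatorname{tr}F\{\mathcal G(V)\}$ for $V=I+\epsilon D+\epsilon^2D^2/2$. Let $W(t)$ be the affine matrix function determined by $\int KVW=I$ and $\int t_kKVW=0$, $k\le q$. By the definition of $F$,
$$\operatorname{tr}F\{\mathcal G(V)\}=2K(0)\operatorname{tr}W(0)-\int K^2\operatorname{tr}(W^\tau VW).$$
Since $K$ is even, $W=I-\epsilon D+\epsilon^2W_2+O(\epsilon^3)$ with $W_2=\frac12\int KD^2$. Indeed, this choice gives $VW=I+\epsilon^2(W_2-D^2/2)+O(\epsilon^3)$. The required coefficient is therefore
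$$2K(0)\operatorname{tr}W_2-\int K^2\operatorname{tr}(2W_2-D^2/2)=\int J\operatorname{tr}D^2.$$

(b) Conjugating by $I\otimes\Gamma(u)^{1/2}$ shows that the integrand defining $d_h(\Gamma)$ equals $\operatorname{tr}F\{\mathcal G_u(e^{\Lambda_u})\}$. Expand this about $\mathcal G_u(I)$. By Hölder's inequality, the remainder after the quadratic terms is $O(\int w\|\Lambda_u\|^3)$. By (5.5), the quadratic terms equal $Q(\Lambda_u)+O(\eta(u)\int w\|\Lambda_u\|^2)$.

Each component of $\mathcal G_u(I)$ is a Kronecker product with $I_p$. The linear term thus has the form $\int a_u(t)\operatorname{tr}\Lambda_u(t)\,dt$ with $a_u$ scalar. At $\mathcal G(I)$, whose components are block diagonal, direct differentiation gives
$$\dot F[\mathcal G(\Lambda)]=\int\{-2K(0)K+2\|K\|_2^2K-K^2\}\operatorname{tr}\Lambda=-2\int J\operatorname{tr}\Lambda.$$
Hence $|a_u+2J|\le C\eta(u)w$. The main part of the linear term integrates to zero, because $J$ is even:
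$$\int_\Omega\!\int J\operatorname{tr}\Lambda_u\,dt\,du=h^{-q}\int_\Omega\!\int_\Omega J\Big(\frac{v-u}h\Big)\{\log\det\Gamma(v)-\log\det\Gamma(u)\}\,dv\,du=0.\qquad\square$$

**PROOF OF THEOREM 1.** Here $N\ge n^{1/3}$ eventually, so Lemma 5.4 applies. It gives $\sum_i|M_{ii}|^{3/2}=O_p(nN^{-3/2})$, and
$$nN^{-3/2}=h^{-3q/4}(nh^{3q/2})^{-1/2}=o(\sigma_n^{3/2}).$$
Thus (5.3) holds with $s=3$. By (5.2), $\hat\mu_n=\frac12(T_1-T_0)+O(h^{-q}/N)$, and $h^{-q}/N=o(\sigma_n)$. Lemma 5.4 now gives $\hat\mu_n=\mu_n(\Gamma)+o_p(\sigma_n)$, and Lemma 5.3 gives the first assertion.

For the second assertion, it suffices to show that the right side in Lemma 5.5(b) is $o(h^{q/2})$. The same argument then applies to $\Gamma_{22}$. Under (i), dominated convergence gives
$$\int_\Omega\!\int w\|\Lambda_u\|^2\le C\int w(t)\,\omega^2(h|t|)\,dt=o(h^{q/2}).$$
This controls all terms but the last. By the Cauchy–Schwarz inequality and (5.5), the last is $o(h^{1/2+q/4})$, which suffices for $q\le2$.

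Under (ii), $\|\Lambda_u(t)\|\le C(h|t|)^\beta$. The right side is then $O(h^{2\beta}+h^{1+\beta})=o(h^{q/2})$.

The $\chi^2$ statement follows because $r_K^2\sigma_n^2=2r_K\mu_n$ and $\mu_n^*/\mu_n\to1$. □

**PROOF OF THEOREM 2.** We have $\|\Lambda_u(t)\|\le C\min(1,h|t|)$. For interior $u$, and hence for almost every $u\in\Omega$,
$$\Lambda_u(t)/h\to\Gamma(u)^{-1/2}\partial_t\Gamma(u)\Gamma(u)^{-1/2}.$$
By dominated convergence and Lemma 5.5(a), $h^{-2}\int_\Omega Q(\Lambda_u)\,du\to\mathcal I(\Gamma)$. The first two remainder terms in Lemma 5.5(b) are $o(h^2)$, by dominated convergence and (5.5).

For the third, let $g=\log\det\Gamma$. Uniformly in $u$,
$$\int w|\operatorname{tr}\Lambda_u|\,dt\le Ch\{|\nabla g(u)|+o(1)\}.$$
Within distance $\epsilon$ of $\partial\Omega$, $|\nabla g|$ is uniformly small when $\epsilon$ is small. Elsewhere, $\eta(u)\le C(h/\epsilon)^2$. Hence $\int_\Omega\eta|\nabla g|=o(h)$, and the third term is also $o(h^2)$. Repeat the argument for $\Gamma_{22}$ and subtract. □

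**PROOF OF THEOREM 3.** Let $U$ be uniform on $\Omega$. Let $X^0$ be bounded and independent of $U$, with $EX^0X^{0\tau}=|\Omega|I$. For a bounded function $g$ and $s\in\{-1,0,1\}$, design $s$ is
$$X=e^{sg(U)/2}X^0,\qquad\text{so that}\qquad \Gamma=e^{sg}I.$$
We realize all three designs from the same $(U_i,X_i^0)$, and write $T_k(s)$ and $\hat\mu_n(s)$ accordingly. Put $\delta_u(t)=g(u+ht)-g(u)$ on $\Omega_u$ and $\delta_u(t)=0$ elsewhere. In this proof $Q$ is the scalar version of the quadratic form.

*Step 1: the choice of $g$.* We find $g$ and $\rho=\rho_n\to0$, with $\rho^2\ge h^{q/2}$, such that along a subsequence
$$|\delta_u(t)|\le C\rho(1+|t|),\qquad \liminf\rho^{-2}\int_\Omega Q(\delta_u)\,du>0. \tag{5.6}$$

If $q\ge4$, take $g(u)=u_1$ and $\rho=h$. By Lemma 5.5(a), the limit in (5.6) is $|\Omega|\int Jt_1^2>0$.

If $q\le3$, put $\beta=q/4<1$ and $\rho=h^\beta$. Choose a subsequence $h_{(k)}$ of the bandwidths with $h_{(k+1)}\le2^{-k}h_{(k)}$. For a constant $\theta>0$, let
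$$g(u)=\sum_kh_{(k)}^\beta\cos(\theta u_1/h_{(k)}).$$
Splitting this lacunary series at the scale of the increment shows that $g$ is Hölder continuous of order $\beta$. This gives the first part of (5.6).

Take $h=h_{(k)}$. The earlier terms of the series contribute $o(\rho)|t|$ to $\delta_u(t)$, and the later terms contribute $o(\rho)$. With $\varphi=\theta u_1/h$, we thus have on $\Omega_u$
$$\delta_u(t)/\rho=\cos(\varphi+\theta t_1)-\cos\varphi+o(1)(1+|t|).$$
As $\theta\to0$, the difference of cosines equals $-\theta t_1\sin\varphi+o(\theta)$ in $L^2(w)$, uniformly in $\varphi$. By Lemma 5.5(a), its $Q$-value is $\theta^2\sin^2\varphi\int Jt_1^2+o(\theta^2)$. For fixed $\theta$, $\int_\Omega\sin^2(\theta u_1/h)\,du\to|\Omega|/2$ by the Riemann–Lebesgue lemma. The restriction to $\Omega_u$ is negligible by dominated convergence. Hence (5.6) holds for a small fixed $\theta$.

*Step 2: a second difference.* We work along this subsequence. Form $\zeta_{ij}$ from $X^0$ and write $\hat{\mathcal G}_i(v)=N^{-1}\sum_jv(t_{ij})\zeta_{ij}$. Abbreviate $\delta_{U_i}$ to $\delta$. Since $F$ is homogeneous of degree $-1$, (5.4) becomes
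$$T_1(s)=N^{-1}\sum_iX_i^{0\tau}F\{\hat{\mathcal G}_i(e^{s\delta})\}X_i^0.$$
By Lemma 5.4 and the boundedness of $g$, with probability tending to one all the pairs $\hat{\mathcal G}_i(e^{s\delta})$, $|s|\le1$, lie in a fixed compact set on which $F$ is smooth.

Let $a_{im}=N^{-1}\sum_jw(t_{ij})|X_j^0|^2|\delta(t_{ij})|^m$. On that event $a_{i0}\le C$. By Hölder's inequality, the third derivative of $F\{\hat{\mathcal G}_i(e^{s\delta})\}$ in $s$ is then $O(a_{i3})$. The second difference over $s=-1,0,1$ is therefore
$$F'\{\hat{\mathcal G}_i(1)\}[\hat{\mathcal G}_i(\delta^2)]+F''\{\hat{\mathcal G}_i(1)\}[\hat{\mathcal G}_i(\delta),\hat{\mathcal G}_i(\delta)]+O(a_{i3}).$$

By (5.6) and the boundedness of $\delta$, we have $Ea_{i1}=O(\rho)$ and $Ea_{i3}=o(\rho^2)$. For $m=1,2$,
$$\|\mathcal G_u(\delta_u^mI)\|\le C\rho^m,\qquad E\|\hat{\mathcal G}_i(\delta^m)-\mathcal G_{U_i}(\delta^mI)\|^2\le C\rho^{2m}/N.$$
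Together with Lemma 5.4, these bounds allow us to replace each $\hat{\mathcal G}_i$ in the second difference by $\mathcal G_{U_i}$, at an average cost $o_p(\rho^2)$. The resulting summands are independent and $O(\rho^2)$. Chebyshev's inequality and (5.5) give
$$T_1(1)+T_1(-1)-2T_1(0)=2h^{-q}\Big\{p\int_\Omega Q(\delta_u)\,du+o_p(\rho^2)\Big\}.$$
The bound on $Ea_{i1}$ also gives $T_1(\pm1)-T_1(0)=O_p(h^{-q}\rho)$. The same statements hold for $T_0$, with $p_2$ in place of $p$.

Now $\hat\mu_n=\phi(T_1)-\phi(T_0)$, where $\phi(T)=-\frac n2\log(1-T/n)$. On the range (5.2), $\phi'=\frac12+O(1/N)$ and $\phi''=O(1/n)$. Since $n^{-1}(h^{-q}\rho)^2=h^{-q}\rho^2/N$, we conclude that
$$\hat\mu_n(1)+\hat\mu_n(-1)-2\hat\mu_n(0)=h^{-q}\Big\{p_1\int_\Omega Q(\delta_u)\,du+o_p(\rho^2)\Big\}. \tag{5.7}$$
By (5.6) and $\rho^2\ge h^{q/2}$, this exceeds $c\sigma_n$ with probability tending to one.

*Step 3: the contradiction.* By Lemma 5.4, there are nonrandom $m_n(s)$ with $\hat\mu_n(s)=m_n(s)+o_p(\sigma_n)$. By Theorem 4, $\{\lambda_n-m_n(s)\}/\sigma_n$ is asymptotically standard normal under design $s$. If $P(\lambda_n>c_n)\to\alpha$ under all three designs, then $m_n(s)=c_n-z_\alpha\sigma_n+o(\sigma_n)$ for each $s$. The left side of (5.7) would then be $o_p(\sigma_n)$, contradicting Step 2. □
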